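# Cube-root asymptotics of profile likelihood estimators for semiparametric skew-normal distributions

Claude

*Autonomous unpublished manuscript*

## Summary

The constrained local likelihood estimator of the skewing function in a semiparametric skew-normal distribution has a small jump at the origin. We determine the effect of this jump on the generalized profile likelihood estimator of location, which has been conjectured to be efficient. We consider the local constant fit, with a smooth, nonnegative, compactly supported kernel and a bandwidth $h\propto n^{-\gamma}$ on the scale of the data, where $1/7<\gamma<1/2$. The true skewing function has two bounded derivatives and a nonzero slope at the origin. The location estimator is then efficient if and only if $1/4<\gamma<1/3$, although the skewing function is estimated with $L_2$ error $o_p(n^{-1/4})$ whenever $\gamma>1/6$. For $\gamma<1/4$ the location estimator converges at rate $(n/h^2)^{1/3}$ to Chernoff's distribution, and the likelihood ratio statistic diverges. The usual choice $\gamma=1/5$ gives the rate $n^{7/15}$, so the conjecture is false. At $\gamma=1/4$ the limit is the convolution of the efficient normal distribution with a scaled Chernoff distribution. A continuous estimator of the skewing function gives efficiency for $1/6<\gamma<1/3$.

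*Some key words*: Bandwidth; Chernoff's distribution; Local likelihood; Profile likelihood; Semiparametric efficiency.

## 1. Introduction

The skew-normal distribution of Azzalini (1985) becomes a semiparametric model when its skewing factor is left unspecified (Wang et al., 2004). The density is then

$$f(x)=\frac2\sigma\,\phi\Big(\frac{x-\xi}\sigma\Big)\,\pi\Big(\frac{x-\xi}\sigma\Big),\qquad \pi(y)\ge0,\quad \pi(y)+\pi(-y)=1, \tag{1}$$

where $\phi$ is the standard normal density. It describes a normal population observed through an unknown selection mechanism. Ma et al. (2005) derived the efficient score for $(\xi,\sigma)$. Estimating equations for this model often have several roots, and the problem persists in the later methods of Azzalini et al. (2010) and Potgieter & Genton (2013). A likelihood that can simply be maximized is therefore attractive.

Ma & Hart (2007) constructed such a likelihood. They estimated $\pi$ by a local likelihood method that respects the constraints in (1), and substituted the result into the likelihood. For a bandwidth of order $n^{-1/5}$, they proved that a variant of their local constant estimator has $L_2$ error $o_p(n^{-1/4})$, and deduced the efficiency of an estimating equation. They expected the generalized profile likelihood estimator to be efficient too, but left this open. They also noticed that their estimator of $\pi$ is discontinuous at the origin, and showed that the discontinuity shrinks as $n$ grows.

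This article asks whether it shrinks fast enough. At the usual bandwidth it does not, unless the true skewing function is flat at the origin. The profile loglikelihood jumps each time the trial location passes an observation, and the jumps add up to a Brownian motion that overwhelms the efficient score. For the local constant fit, under the conditions of §3, we find the resulting limit distribution and the exact range of bandwidths that gives efficiency.

The general theory of profile likelihood does not cover this situation. Severini & Wong (1992) require the estimated nuisance function to be smooth in the parameter of interest, and Murphy & van der Vaart (2000) treat exact maximization over the nuisance function. Cube-root limits go back to Chernoff (1964) and Kim & Pollard (1990), and Seo & Otsu (2018) allow criteria that depend on a bandwidth. The closest phenomenon known to us is that of Hidalgo et al. (2019), who obtain the rate $n^{1/3}$ when a regression with a jump is fitted to one with only a kink. In our problem no jump is fitted deliberately. It is a smoothing bias at a single point, and it enters the limit as noise. The failure at small bandwidths has a different cause, of the kind studied for average derivatives by Cattaneo et al. (2014).

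## 2. Constrained profile likelihood estimator

Let $X_1,\ldots,X_n$ be a random sample from (1), with true values $\xi_0$, $\sigma_0$ and $\pi_0$. For a trial location $t$, put $Y_i=X_i-t$. Write $K_h(\cdot)=h^{-1}K(\cdot/h)$. The constrained local constant estimator, equation (8) of Ma & Hart (2007), is

$$\hat\pi_t(y)=\frac{\sum_j\{K_h(Y_j-y)+K_h(Y_j+y)\}\,1(Y_j\ge0)}{\sum_j\{K_h(Y_j-y)+K_h(Y_j+y)\}},\qquad y\ge0, \tag{2}$$

with $\hat\pi_t(y)=1-\hat\pi_t(-y)$ for $y<0$. We read $0/0$ as $1/2$ and count zero as positive. As in §5 of that paper, the scale is absorbed into the skewing function, so that $h$ is measured on the scale of the data. Smoothing of standardized residuals is treated in Proposition 4.

For fixed $t$, the likelihood is maximized by $\sigma^2=v_n(t)=n^{-1}\sum_iY_i^2$. Up to a constant, the profile loglikelihood is

$$\ell(t)=-\frac n2\log v_n(t)+\sum_{i=1}^n\log\hat\pi_t(Y_i). \tag{3}$$

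Since $\ell$ has jumps, its supremum need not be attained. We let $\hat\xi$ be any estimator with $\ell(\hat\xi)\ge\sup_{t\in\mathbb R}\ell(t)-n^{-1}$, and put $\hat\sigma^2=v_n(\hat\xi)$.

Two related criteria will be useful. Let $\hat f(x)=n^{-1}\sum_jK_h(x-X_j)$, and define

$$g_t(y)=f(t+y)+f(t-y),\qquad \hat g_t(y)=\hat f(t+y)+\hat f(t-y),$$

$$\pi_t(y)=f(t+y)/g_t(y),\qquad \check\pi_t(y)=\hat f(t+y)/\hat g_t(y).$$

The ratio estimator $\check\pi_t$ is equation (7) of Ma & Hart (2007), who credit it to a referee. Let $\ell_0$ and $\check\ell$ be (3) with $\hat\pi_t$ replaced by $\pi_t$ and $\check\pi_t$ respectively. Define $\check\xi$ from $\check\ell$ as $\hat\xi$ was defined from $\ell$.

Suppose that $K$ is symmetric and vanishes outside $(-1,1)$. The denominator of (2) is $n\hat g_t(y)$, and $\hat\pi_t(y)=\check\pi_t(y)$ for $|y|\ge h$. Hence

$$\ell(t)=\check\ell(t)+D(t),\qquad \check\ell(t)=\ell_0(t)-\Delta(t)+\sum_i\log\{\hat f(X_i)/f(X_i)\}, \tag{4}$$

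where

$$\Delta(t)=\sum_i\log\frac{\hat g_t(Y_i)}{g_t(Y_i)},\qquad D(t)=\sum_{|Y_i|<h}\log\frac{\hat\pi_t(Y_i)}{\check\pi_t(Y_i)}.$$

The last sum in (4) is free of $t$. The term $\Delta$ is smooth, and is an error in estimating the entropy of the symmetrized residuals, a criterion used in regression by Wolsztynski et al. (2005). The term $D$ contains all the jumps. It compares $\hat f$ with the reflection estimator of Schuster (1985), applied separately on each side of $t$.

An informal calculation indicates what to expect. At the true location, the bias of (2) at the origin is of order $h$. Changing the sign of one residual therefore changes $D$ by an amount of order $h$. Moving the location by $u$ changes about $n|u|$ signs, which produces a fluctuation of order $h(n|u|)^{1/2}$. This balances the quadratic loss $nu^2$ when $|u|$ is of order $(h^2/n)^{1/3}$, which exceeds $n^{-1/2}$ if $nh^4\to\infty$.

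## 3. Asymptotic properties

We take $(\xi_0,\sigma_0)=(0,1)$. The general case follows by standardizing the data and the bandwidth. The following conditions are assumed in all our results:

(i) the kernel $K$ is a symmetric, infinitely differentiable probability density that vanishes outside $(-1,1)$, with $K(0)>0$;

(ii) the bandwidth is $h=c_0n^{-\gamma}$, where $c_0>0$ and $1/7<\gamma<1/2$;

(iii) $\pi_0$ is twice differentiable, $\pi_0'$ and $\pi_0''$ are bounded, and $\pi_0$ is not identically $1/2$.

Let $s_0=2\pi_0-1$ and $\mu=E(X_1)$. The efficient score of Ma et al. (2005) has components $\psi_1(x)=xs_0(x)-s_0'(x)$ and $x^2-1$. Eliminating the scale gives

$$\psi(x)=\psi_1(x)-\mu(x^2-1),\qquad I=E\{\psi^2(X_1)\},\qquad \bar\xi=\frac1{nI}\sum_i\psi(X_i).$$

Lemma A2 shows that $I>0$. As usual, an estimator of $\xi$ is called efficient if it equals $\bar\xi+o_p(n^{-1/2})$.

We first record that (2) itself meets the customary requirement on a nuisance estimator.

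**Proposition 1.** *If $1/6<\gamma<1/2$, then $[\int_0^\infty\{\hat\pi_0(y)-\pi_0(y)\}^2\phi(y)\,dy]^{1/2}=o_p(n^{-1/4})$.*

All proofs are in the Appendix. To state the main result, define

$$\kappa=\int_0^1\Big\{\int_u^1K(v)\,dv\Big\}^2du,\qquad \tau=16\kappa\,\pi_0'(0),\qquad \rho_n=\Big\{\frac{4\tau^2\phi(0)h^2}{nI^2}\Big\}^{1/3}.$$

Let $W$ be a two-sided standard Brownian motion. The maximizer $\mathcal C$ of $W(u)-u^2$ has Chernoff's distribution. Let $Z$ be a standard normal variable independent of $W$.

**Proposition 2.** *Suppose that $\pi_0'(0)\ne0$.*

(a) *If $1/7<\gamma<1/4$, then $\hat\xi/\rho_n\to\mathcal C$ in distribution.*

(b) *If $\gamma=1/4$, then $\sqrt n\,\hat\xi\to I^{-1/2}Z+\{4\tau^2\phi(0)c_0^2/I^2\}^{1/3}\,\mathcal C$ in distribution.*

(c) *If $1/4<\gamma<1/3$, then $\hat\xi$ is efficient.*

(d) *If $\gamma=1/3$, then $\hat\xi$ is not efficient. If $1/3<\gamma<1/2$, then $\sqrt n\,|\hat\xi|\to\infty$ in probability.*

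The constant $\kappa$ is positive for every kernel, so no choice of $K$ removes the effect. Part (b) has the form familiar from the convolution theorem, with a Chernoff variable as the independent extra term. The boundary $\gamma=1/4$ is where the bias of $\hat\pi_0$ at the origin has order $n^{-1/4}$. Thus the $n^{-1/4}$ requirement must hold at this particular point, and not merely in $L_2$.

The scale estimator satisfies

$$\hat\sigma-1=\frac1{2n}\sum_i(X_i^2-1)-\mu\hat\xi+o_p(n^{-1/2}+|\hat\xi|).$$

It is therefore efficient in case (c), and in case (a) it inherits the slower rate whenever $\mu\neq0$. Likelihood ratio inference also fails in case (a).

**Corollary 1.** *If $\pi_0'(0)\ne0$ and $1/7<\gamma<1/4$, then*

$$\frac{2\{\ell(\hat\xi)-\ell(0)\}}{nI\rho_n^2}\to\max_u\{W(u)-u^2\}$$

*in distribution, where $nI\rho_n^2$ is a positive multiple of $(nh^4)^{1/3}$. The coverage of a likelihood ratio confidence set with a fixed critical value tends to zero. So does that of any interval of length $O_p(n^{-1/2})$ containing $\hat\xi$.*

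The next result confirms that the jump is responsible for (a) and (b), and provides a remedy.

**Proposition 3.** *The estimator $\check\xi$ is efficient if $1/6<\gamma<1/3$, and satisfies the conclusions of Proposition 2(d) if $\gamma\ge1/3$. When $\pi_0'(0)=0$, the same is true of $\hat\xi$.*

Ma & Hart (2007) report that the ratio estimator leads to efficiency, and refer to an online proof. We do not use that proof. Proposition 3 supplies a range of bandwidths for their statement, and shows that the range cannot be extended to $\gamma\ge1/3$.

In §2 of their paper the smoothing is applied to $(X_i-t)/\sigma$. This amounts to using the bandwidth $\sigma h$ in (2), and gives a joint loglikelihood $\ell(t,\sigma)$. The conjecture fails for this version as well.

**Proposition 4.** *Suppose that $\pi_0'(0)\ne0$ and $1/7<\gamma<1/4$. Let $(\tilde\xi,\tilde\sigma)$ maximize $\ell(t,\sigma)$, to within $n^{-1}$, over a fixed neighbourhood of $(0,1)$, which may be the whole parameter space. Then $\sqrt n\,(|\tilde\xi|+|\tilde\sigma-1|)\to\infty$ in probability.*

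These results concern maximizers of the profile likelihood, with the skewing function re-estimated at every trial value. We make no claim about local fits of higher degree, or about the limits of alternating algorithms. The efficiency result of Ma & Hart (2007) for their estimating equation is unaffected.

## 4. An example

For the classical skew-normal distribution, $\pi_0(y)=\Phi(\alpha y)$ with $\alpha\ne0$, where $\Phi$ is the standard normal distribution function. Condition (iii) holds and $\tau=16\kappa\alpha\phi(0)\neq0$. With a bandwidth of order $n^{-1/5}$, the error of $\hat\xi$ has exact order $n^{-7/15}$ and the likelihood ratio statistic grows like $n^{1/15}$.

The same conclusions hold for $\pi_0(y)=\Phi\{\sin(-3y)\}$, the skewing function in the simulations of Ma & Hart (2007). The error then exceeds the parametric order by the factor $n^{1/30}$, which is about $1.2$ at their largest sample size, $n=200$. Their favourable numerical results are thus compatible with Proposition 2. In both examples, efficiency is recovered either by taking $1/4<\gamma<1/3$, or by keeping $\gamma=1/5$ and using $\check\pi_t$.

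## Appendix

### Technical proofs

**Preliminary bounds.** Constants $C$ may change from line to line. Put $L=\exp\{(\log n)^{3/4}\}$, and write $a\lesssim b$ if $|a|\le L^Cb$ for large $n$. Since $L^C=n^{o(1)}$, this factor is absorbed by any negative power of $n$.

Let $P$ and $P_n$ be the true and empirical distributions, with distribution functions $F$ and $F_n$. Let $\mathcal E$ be the event that $\max_i|X_i|\le2(\log n)^{1/2}$ and that, for every interval $J$,

$$|P_n(J)-P(J)|\le C\big[\{P(J)\log n/n\}^{1/2}+\log n/n\big]. \tag{A1}$$

Bernstein's inequality, applied to intervals whose end points are quantiles of order $i/n$, gives $\mathrm{pr}(\mathcal E)\to1$ for $C$ large enough.

Fix $\delta\in(0,1/4)$ so small that $\pi_0(t+y)+\pi_0(t-y)\ge1/2$ and $f(t)\ge f(0)/2$ for all $y$ and all $|t|\le\delta$. Bounds on random quantities written with $\lesssim$ hold on $\mathcal E$, uniformly in $|t|\le\delta$. We usually drop the subscript $t$, and write $s=2\pi_t-1$. By (iii),

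$$C^{-1}e^{-|y|}\le g(y)/\phi(y)\le Ce^{|y|},\qquad |f^{(k)}(t\pm y)|\le Ce^{|y|}g(y)\quad(k=0,1,2). \tag{A2}$$

For $|y|\le3(\log n)^{1/2}$ it follows that $g,g',g''\lesssim\phi$, that $1/g\lesssim1/\phi$, and that $s',s''\lesssim1$.

Let $Q_n$ put mass $1/n$ at each of the points $\pm Y_i$, so that $\hat g=K_h*Q_n$, and let $d\nu=dQ_n-g\,dy$. Define $y_n>0$ by $nh\phi(y_n)=L$, and put $\epsilon(y)=\{nh\phi(y)\}^{-1/2}$. We call $[-y_n,y_n]$ the centre and its complement the tails.

If $|y|\le y_n+4h$ and $J$ is a subinterval of $[y-4h,y+4h]$, then (A1), (A2) and integration by parts give

$$\int_Jk\,d\nu\lesssim h\phi(y)\epsilon(y)\sup_J(|k|+h|k'|). \tag{A3}$$

The same holds for the centred empirical measure of the $Y_i$ alone. The factor suppressed in (A3) is at most $\exp\{C(\log n)^{1/2}\}$, whereas $\epsilon(y)\le CL^{-1/2}$. Hence $\hat g/g\to1$ uniformly over these $y$, and

$$\hat g-g\lesssim\phi\,(h^2+\epsilon),\qquad \hat g'-g'\lesssim\phi\,(h+\epsilon/h),\qquad Q_n(J)\lesssim h\phi(y). \tag{A4}$$

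For the tails we use

$$nQ_n([y-4h,y+4h])\lesssim1\quad(|y|>y_n),\qquad \#\{i:|Y_i|>y_n\}\lesssim h^{-1},\qquad \hat g(\pm Y_i)\ge\frac{K(0)}{nh}. \tag{A5}$$

The first two bounds follow from (A1) and (A2), and the third holds for every $i$.

*Proof of Proposition 1.* By (A3) and (A4), $\hat\pi_0-\pi_0\lesssim h+\epsilon$ on $[0,h]$, and $\hat\pi_0-\pi_0\lesssim h^2+\epsilon$ on $[h,y_n]$. Beyond $y_n$ the error is at most one. The squared norm is therefore $\lesssim h^3+(nh)^{-1}$. □

**Lemma A1.** *Both $\hat\xi$ and $\check\xi$ tend to zero in probability.*

*Proof.* Each term of $D(t)$ is at most $\log(Cn)$ in absolute value, and there are $O_p(nh)$ terms, uniformly in $t\in\mathbb R$. Thus $\sup_t|D(t)|=o_p(n)$, and it suffices to study $\check\ell/n$. Put

$$v(t)=E(X_1-t)^2,\qquad m(t)=-\tfrac12\log v(t)+E\log\pi_t(X_1-t).$$

Fix $\eta>0$, and discard from $\sum_i\log\check\pi_t(Y_i)$ the terms with $f(X_i)<\eta$, all of which are nonpositive. Since $\sup|\hat f-f|\to0$ on $\mathcal E$, the remaining terms are uniformly close to $\log\pi_t(Y_i)$. These are bounded and Lipschitz in $t$, so they obey a uniform law of large numbers on compact sets. The part discarded from $m(t)$ is at most $\int_{f<\eta}f\log(2/f)$ in absolute value, which tends to zero with $\eta$. Hence $m$ is continuous, and $\check\ell(t)/n\le m(t)+o_p(1)$ uniformly on compact sets.

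For a matching lower bound at $t=0$, choose $c>0$ with $K\ge K(0)/2$ on $[-c,c]$. Every interval $J$ of length $ch$ satisfies $\sum_{X_i\in J}\{nh\hat f(X_i)\}^{-1}\le2/K(0)$. Covering an interval of length $2h$ by such intervals gives

$$\frac1n\sum_i\frac1{\check\pi_0(X_i)}=1+\frac1n\sum_j\sum_i\frac{K_h(X_i+X_j)}{n\hat f(X_i)}\le C .$$

Thus $n^{-1}\sum_i\log^2\check\pi_0(X_i)\le C$. By the Cauchy–Schwarz inequality, the discarded terms contribute at most $C\{P_n(f<\eta)\}^{1/2}$, and so $\check\ell(0)/n\to m(0)$ in probability.

Because $\log g_t$ is even, $m(0)-m(t)$ is the Kullback–Leibler divergence of the density $g_t/2$ from $N\{0,v(t)\}$. For $t\ne0$, choose $\omega$ with $\cos\omega t=-1$. The characteristic function of $g_t/2$ at $\omega$ is

$$E\cos\{\omega(X_1-t)\}=-E\cos(\omega X_1)=-e^{-\omega^2/2}<0.$$

Thus $g_t/2$ is not normal, and $m(t)<m(0)$. Finally, the bound $\check\ell(t)/n\le-\frac12\log v_n(t)$ excludes large $|t|$. □

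**Lemma A2.** *We have $I>0$. If $\delta_n\to0$, then uniformly in $|t|\le\delta_n$,*

$$\ell_0'(t)=nI(\bar\xi-t)+o_p(n^{1/2}+n|t|).$$

*Proof.* If $\psi\equiv0$, then $(s_0-\mu x)\phi$ has derivative zero. Since $s_0$ is odd and bounded, this forces $s_0\equiv0$, contrary to (iii).

With $\bar X$ the sample mean,

$$\ell_0'(t)=\frac{n(\bar X-t)}{v_n(t)}-\sum_i\chi_t(X_i),\qquad \chi_t(x)=\frac{2f'(2t-x)}{f(x)+f(2t-x)}.$$

The first term equals

$$\sum_i\{X_i-\mu(X_i^2-1)\}+nt(2\mu^2-1)+o_p(n^{1/2}+n|t|).$$

Since $f=\phi(1+s_0)$, we have $\chi_0(x)=x-\psi_1(x)$. The $t$-derivative of $\chi_t(x)$ at zero is $\dot\chi_0(x)=2f''(-x)/\phi(x)-\chi_0^2(x)$. By (A2), $|\partial\chi_t(x)/\partial t|\le Ce^{2|x|}$. Dominated convergence therefore gives

$$\sum_i\chi_t(X_i)=\sum_i\chi_0(X_i)+ntE\dot\chi_0(X_1)+o_p(n|t|)$$

uniformly in $|t|\le\delta_n$. Integration by parts and symmetry yield

$$E\dot\chi_0(X_1)=-2\int s_0'\psi_1\phi-\Big(1+\int\psi_1^2\phi-2\int xs_0\psi_1\phi\Big)=\int\psi_1^2\phi-1 .$$

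Also $\int\psi_1(x)(x^2-1)\phi(x)\,dx=2\mu$, so $I=\int\psi_1^2\phi-2\mu^2$. Collecting terms proves the lemma. □

**Lemma A3.** *Let $d_n=nh^3+(nh)^{1/2}+h^{-3/2}$. Then $E\{|\Delta'(t)|1_{\mathcal E}\}\lesssim d_n$ uniformly in $|t|\le\delta$. If $\gamma\ge1/3$, then also*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathrm{pr}\{|\Delta'(0)|\le\eta h^{-3/2}\}=0. \tag{A6}$$

*Proof.* Write $Y_i=S_iR_i$, where $R_i=|Y_i|$. Given $R_1,\ldots,R_n$, the signs $S_i$ are independent with means $s(R_i)$. We show that $\Delta'$ is linear in these signs.

The partial derivative of $\sum_i\log\hat g(Y_i)$ with respect to $Y_j$ is $a(Y_j)$, where

$$a(y)=\frac{\hat g'(y)}{\hat g(y)}+\int\frac{K_h'(y-x)}{\hat g(x)}\,dQ_n(x).$$

This function is odd and depends only on the $R_i$. The $t$-derivative of the sum is thus $-\sum_iS_ia(R_i)$. Since $\partial g_t/\partial t=(sg)'$, the $t$-derivative of $\log g_t(Y_i)$ is $s'(R_i)-\{S_i-s(R_i)\}g'(R_i)/g(R_i)$.

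Put

$$b=a-g'/g,\qquad p(y)=\int K_h(y-x)\{s(y)-s(x)\}\,dQ_n(x).$$

Interchanging $x$ and $y$ in the double integral shows that $\int(sa+s')\,dQ_n=\int(p'/\hat g)\,dQ_n$. We obtain the exact identity

$$\Delta'(t)=-\sum_i\{S_i-s(R_i)\}\,b(R_i)-\frac n2\int\frac{p'}{\hat g}\,dQ_n . \tag{A7}$$

Consider the first term. Because $\int K_h'=0$, in the centre

$$b(y)=\frac{\hat g'(y)}{\hat g(y)}-\frac{g'(y)}{g(y)}+\int\frac{K_h'(y-x)}{\hat g(x)}\{d\nu(x)+(g-\hat g)(x)\,dx\}. \tag{A8}$$

By (A3) and (A4), $b\lesssim h+\epsilon/h$ there. At observations in the tails, (A5) gives $b\lesssim h^{-1}$. Summing over cells of length about $h$, and using $\phi\epsilon^2=(nh)^{-1}$, we find

$$\sum_ib^2(R_i)\lesssim nh^2+h^{-3}.$$

The event on which this bound holds depends only on the $R_i$ and contains $\mathcal E$. Conditioning on the $R_i$ shows that the first term of (A7), multiplied by $1_{\mathcal E}$, has absolute mean $\lesssim n^{1/2}h+h^{-3/2}$.

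For the second term, note that

$$Ep=s(K_h*g-g)-\{K_h*(sg)-sg\}.$$

The first two derivatives of this function are $\lesssim h\phi$ and $\lesssim\phi$ in the centre. Since $s(y)-s(x)\lesssim h$ on the support of the kernel, (A3) then gives

$$p'\lesssim\phi\,(h+\epsilon),\qquad hp''\lesssim\phi\,(h+\epsilon).$$

Hence both $p'/\hat g$ and $h(p'/\hat g)'$ are $\lesssim h+\epsilon$ in the centre. Now write

$$\int_{-y_n}^{y_n}\frac{p'}{\hat g}\,dQ_n=\int_{-y_n}^{y_n}\frac{p'}{\hat g}\{d\nu+(g-\hat g)\,dy\}+p(y_n)-p(-y_n).$$

Applying (A3) cell by cell, and then (A4), bounds the integral on the right by

$$L^C\int_{-y_n}^{y_n}\phi\,(h+\epsilon)(h^2+\epsilon)\,dy\lesssim h^3+(h/n)^{1/2}+(nh)^{-1}.$$

Moreover $p(\pm y_n)\lesssim h\hat g(y_n)\lesssim n^{-1}$. At observations in the tails, $p'/\hat g\lesssim1$ by (A5), and there are $\lesssim h^{-1}$ of them. The second term of (A7) is therefore $\lesssim d_n$, which proves the first assertion.

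Now let $t=0$ and $\gamma\ge1/3$. Fix a nondegenerate compact interval $J\subset(0,\infty)$ on which $|s_0|\le1/2$. Put $\epsilon_n=(nh)^{-1/2}$, and note that $h\le C\epsilon_n$. In (A8), replace $\hat g'/\hat g$ by $\hat g'/g$. In the integral, replace $1/\hat g(x)$ by $1/g(y)$ and $g-\hat g$ by $-K_h*\nu$. By (A3) and (A4), these replacements and the bias of $\hat g'$ each cause an error $\lesssim\epsilon_n^2/h$ on $J$. Thus

$$\frac h{\epsilon_n}\,b(y)-\frac{z(y)}{g(y)}\lesssim\epsilon_n,\qquad z=\frac h{\epsilon_n}\,(K^*_h)'*\nu ,$$

where $K^*=2K-K*K$ is the twicing kernel (Newey et al., 2004).

For $y\in J$, the variable $z(y)$ is a normalized sum of independent centred terms. It has bounded sixth moments, by Rosenthal's inequality, and its variance tends to $c\,g(y)$, where $c=\int\{(K^*)'\}^2>0$. Its values at two distinct points are asymptotically independent and normal. By dominated convergence, $\int_Jz^2/g$ has mean tending to $c|J|$ and variance tending to zero.

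Since $|z|+h|z'|\lesssim1$, (A3) gives $\int_Jz^2g^{-2}\,d\nu\lesssim\epsilon_n$. Consequently

$$h^3\sum_{R_i\in J}b^2(R_i)\to c|J|,\qquad h^{3/2}\max_{R_i\in J}|b(R_i)|\to0$$

in probability. Condition on all the $R_i$ and on the signs with $R_i\notin J$. The remaining signs have variances at least $3/4$, so the Berry–Esseen inequality applied to (A7) yields (A6). □

**Lemma A4.** *Let $N(t)=n\{(F_n-F)(t-)-(F_n-F)(0-)\}$. Uniformly in $|t|\le\delta$,*

$$D(t)-D(0)+\tau hN(t)\lesssim\{nh^3+(nh)^{1/2}\}|t|+\{h^2+(nh)^{-1/2}\}\{1+(n|t|)^{1/2}\}.$$

*Proof.* We express $D$ as a smooth functional of a local empirical measure. For a finite signed measure $G$ on $[-2,2]$, let $\|G\|$ be the supremum of $|G(J)|$ over intervals $J$. Define

$$BG(u)=\int K(u-v)\,dG(v),\qquad AG(u)=\int\{K(u-v)+K(u+v)\}\,1(\operatorname{sign}u=\operatorname{sign}v)\,dG(v),$$

$$\Gamma(G)=\int_{(-1,1)}\log(AG/BG)\,dG .$$

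Then $\Gamma(cG)=c\Gamma(G)$, and $D(t)=nh\,\Gamma(G_{n,t})$, where $G_{n,t}(J)=P_n(t+hJ)/h$.

Give the functions of bounded variation on $(-1,1)$ the norm equal to the supremum plus the total variation. They form a Banach algebra. Integration by parts shows that $A$ and $B$ are bounded linear maps into this algebra, and that $(k,G)\mapsto\int_{(-1,1)}k\,dG$ is a bounded bilinear form. For Lebesgue measure $\Lambda$ we have $A\Lambda=B\Lambda=1$ on $(-1,1)$. The power series of the logarithm now shows that $\Gamma$ has bounded derivatives of the first three orders on a fixed neighbourhood of $\{c\Lambda:f(0)/2\le c\le1\}$.

The kernels of $A$ and $B$ are symmetric and integrate to one, and $AH=BH$ outside $(-1,1)$. Hence $\int_{-1}^1(AH-BH)\,du=0$, and

$$\Gamma(\Lambda+H)=\int_{(-1,1)}(AH-BH)\,dH-\frac12\int_{-1}^1\{(AH)^2-(BH)^2\}\,du+O(\|H\|^3). \tag{A9}$$

By homogeneity, $\Gamma'(c\Lambda)=0$ and $\Gamma''(c\Lambda)=c^{-1}\Gamma''(\Lambda)$. Differentiating the first identity in $c$ gives $\Gamma''(c\Lambda)(\Lambda,\cdot)=0$.

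Put $\theta=h+(nh)^{-1/2}$. Suppose that $G$ and $\tilde G$ are each within $L^C\theta$ of one of the above multiples of $\Lambda$. On the segment joining them, $\|\Gamma'\|\lesssim\theta$ and $\Gamma'(\cdot)\Lambda\lesssim\theta^2$. Thus, for every real $c$,

$$\Gamma(\tilde G)-\Gamma(G)\lesssim\theta^2|c|+\theta\,\|\tilde G-G-c\Lambda\|. \tag{A10}$$

Next let $U$ have density $u$ on $[-2,2]$. On $(-1,1)$ we have $BU(u)=u$ and $AU(u)=u+\zeta(u)$, where

$$\zeta(u)=2\operatorname{sign}(u)\int_{|u|}^\infty(v-|u|)K(v)\,dv .$$

Polarizing (A9) gives

$$\Gamma''(\Lambda)(U,H)=\int w\,dH,\qquad w=\zeta-A\zeta .$$

On $(0,1)$, $\zeta'(u)=-2\int_u^1K$. Integration by parts therefore gives

$$w(0+)=\zeta(0+)-2\int_0^1K\zeta=4\kappa=-w(0-).$$

Hence $w(u)=8\kappa\,1(u\ge0)+w_1(u)$. Here $w_1$ is Lipschitz, and $w_1'$ has bounded variation and vanishes outside $[-2,2]$.

Write $G_{n,t}=G_t+H_t$, where $G_t$ has density $f(t+hu)$. By (A1),

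$$\|H_t\|\lesssim(nh)^{-1/2},\qquad nh\,\|H_t-H_0\|\lesssim1+(n|t|)^{1/2}.$$

Also $\|G_t-G_0-\{f(t)-f(0)\}\Lambda\|\le Ch|t|$. Thus (A10) yields

$$nh\{\Gamma(G_t+H_t)-\Gamma(G_0+H_t)\}\lesssim nh\theta^2|t|\lesssim(nh^3+1)|t|.$$

Every $G$ on the segment from $G_0+H_0$ to $G_0+H_t$ satisfies

$$\|G-f(0)\Lambda-hf'(0)U\|\lesssim h^2+(nh)^{-1/2}.$$

Since $f'(0)/f(0)=2\pi_0'(0)$, the derivative $\Gamma'(G)$ differs in norm from the functional $H\mapsto2\pi_0'(0)h\int w\,dH$ by $\lesssim h^2+(nh)^{-1/2}$. Therefore, up to the error stated in the lemma, $D(t)-D(0)$ equals

$$2\pi_0'(0)\,hn\int\Big\{w\Big(\frac{x-t}h\Big)-w\Big(\frac xh\Big)\Big\}\,d(P_n-P)(x).$$

The indicator part of $w$ contributes exactly $-\tau hN(t)$. The contribution of $w_1$ is

$$-2\pi_0'(0)\int_0^tn\int w_1'\Big(\frac{x-u}h\Big)\,d(P_n-P)(x)\,du,$$

which is $\lesssim(nh)^{1/2}|t|$ by (A1). □

*Proof of Proposition 2(a)–(c) and Corollary 1.* Let $r_n=\max\{n^{-1/2},(h^2/n)^{1/3}\}$. For $1/7<\gamma<1/3$, both $d_n/(nr_n)$ and $\{h^2+(nh)^{-1/2}\}/h$ are bounded by a negative power of $n$. Also $h(nr_n)^{1/2}\le nr_n^2$.

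Lemma A3 and Fubini's theorem give

$$E\Big\{\sup_{|t|\le u}|\Delta(t)-\Delta(0)|1_{\mathcal E}\Big\}\lesssim ud_n\qquad(u\le\delta).$$

Summing over $O(\log n)$ dyadic values of $u$ shows that $\Delta(t)-\Delta(0)=o_p\{nr_n(|t|+r_n)\}$ uniformly in $|t|\le\delta$. Combining this with (4) and Lemmas A2 and A4, we obtain

$$\ell(t)-\ell(0)=nI(\bar\xi t-t^2/2)-\tau hN(t)+o_p\{n(t^2+r_n^2)\} \tag{A11}$$

uniformly in $|t|\le\delta_n$, for any $\delta_n\to0$. By Lemma A1, we may choose $\delta_n$ so that $\mathrm{pr}(|\hat\xi|\le\delta_n)\to1$.

We use two standard facts about empirical processes indexed by intervals (van der Vaart & Wellner, 1996, Theorems 2.14.1 and 2.11.22). First, $E\sup_{|t|\le u}|N(t)|\le C(nu)^{1/2}$. Secondly, if $r\to0$ and $nr\to\infty$, then

$$\big((nI)^{1/2}\bar\xi,\ \{n\phi(0)r\}^{-1/2}N(r\,\cdot)\big)\to(Z,W) \tag{A12}$$

in distribution, uniformly on compact sets. The limits are independent because the covariances are $O(r^{1/2})$.

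The first fact, summed over $u=2^jr_n$, gives $hN(t)=O_p(1)\,nr_n(|t|+r_n)$ uniformly in $t$. Inserting $\ell(\hat\xi)\ge\ell(0)-n^{-1}$ into (A11) then shows that $\hat\xi=O_p(r_n)$.

If $\gamma>1/4$, then $r_n=n^{-1/2}$ for large $n$. In that case $hN(ur_n)=O_p(hn^{1/4})=o_p(1)$ for bounded $u$, and (A11) proves (c).

If $\gamma\le1/4$, then $\rho_n$ has the same order as $r_n$, and $|\tau|h\{n\phi(0)\rho_n\}^{1/2}=nI\rho_n^2/2$. By (A11) and (A12),

$$\frac{2\{\ell(\rho_nu)-\ell(0)\}}{nI\rho_n^2}\to W(u)+2Vu-u^2$$

in distribution, uniformly on compact sets. Here $V$ is the limit of $\bar\xi/\rho_n$. It is zero if $\gamma<1/4$, and a multiple of $Z$ if $\gamma=1/4$.

The limit process is continuous, tends to $-\infty$ and has a unique maximizer. Tight approximate maximizers therefore converge in distribution to that maximizer (Kim & Pollard, 1990, Theorem 2.7). Since $W$ has stationary increments and is independent of $V$, the maximizer is distributed as $V+\mathcal C$ with independent summands. This proves (a) and (b).

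For $\gamma<1/4$ the maxima converge too, which gives the limit in Corollary 1. The coverage statements follow because the limiting maximum is positive and $\mathcal C\ne0$, almost surely. □

*Proof of Proposition 2(d).* Choose $\eta>0$ so that $u_n=n^{-1/2+\eta}\le hn^{-\eta}$ for large $n$. Put $q(t)=\check\ell'(t)-nI(\bar\xi-t)$. Since $d_n\le Ch^{-3/2}$, Lemmas A2 and A3 give

$$q(0)=-\Delta'(0)+o_p(n^{1/2}),\qquad \frac1{u_n}\int_{-u_n}^{u_n}|q|=O_p(L^Ch^{-3/2})+o_p(nu_n).$$

By (A4) and (A5), the $j$th $t$-derivative of $\hat g_t(Y_i)$ is $\lesssim h^{-j}\hat g_t(Y_i)$. Hence, for each fixed $k$, we have $q^{(k)}\lesssim nh^{-k-1}$ with probability tending to one. For $k$ large enough, $q$ is therefore uniformly within $o_p(1)$ of its Taylor polynomial of degree $k-1$ on $[-u_n,u_n]$.

By equivalence of norms, the derivative of such a polynomial is bounded on that interval by $C/u_n$ times the polynomial's average absolute value. For fixed $M$ it follows that

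$$\sup_{|t|\le Mn^{-1/2}}|q(t)-q(0)|=n^{-\eta}\{O_p(L^Ch^{-3/2})+o_p(nu_n)\}+o_p(1)=o_p(h^{-3/2}).$$

On the same interval, $D(t)-D(0)=o_p(1)$ by Lemma A4. Thus, uniformly in $|t|\le Mn^{-1/2}$,

$$\ell(t)-\ell(0)=nI(\bar\xi t-t^2/2)-t\Delta'(0)+o_p\{(nh^3)^{-1/2}\}. \tag{A13}$$

If $\gamma>1/3$, then (A6) shows that the term $t\Delta'(0)$ dominates. With probability tending to one, the value of $\ell$ at one of the points $\pm2Mn^{-1/2}$ exceeds its supremum over $|t|\le Mn^{-1/2}$ by more than one. Hence $\mathrm{pr}(|\hat\xi|\le Mn^{-1/2})\to0$.

If $\gamma=1/3$, suppose that $\hat\xi$ is efficient. Comparing $\ell(\hat\xi)$ with $\ell(\bar\xi\pm\eta'n^{-1/2})$ in (A13) gives $n^{-1/2}|\Delta'(0)|\le I\eta'+o_p(1)$ for every $\eta'>0$. This contradicts (A6). □

*Proof of Proposition 3.* For $1/6<\gamma<1/3$, the quantities $d_nn^{-1/2}$ and $\{h^2+(nh)^{-1/2}\}n^{1/4}$ are bounded by a negative power of $n$. The derivation of (A11) therefore applies with $r_n=n^{-1/2}$. The term in $N$ is absent for $\check\ell$, and it vanishes for $\ell$ when $\pi_0'(0)=0$. Efficiency follows as in Proposition 2(c). The proof of Proposition 2(d) applies to both criteria and does not use $\pi_0'(0)\neq0$. □

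*Proof of Proposition 4.* Fix $M<M'$. We claim that

$$\ell(t,\sigma)-\ell(0,\sigma)=-\tau hN(t)+o_p(hn^{1/4}) \tag{A14}$$

uniformly in $|t|\le M'n^{-1/2}$ and $|\sigma-1|\le Mn^{-1/2}$. Note that $hn^{1/4}$ grows like a power of $n$. By Lemmas A2–A4, the right-hand side of (A14) equals $\ell(t)-\ell(0)$. Using $\sigma^2$ in place of $v_n(t)$ in the normal factor changes the criterion by $O_p(1)$. It remains to account for the change of bandwidth from $h$ to $\sigma h$.

The sum $\sum_i\log\hat f(X_i)$ is free of $t$ and cancels. The $t$-derivative of $\log\hat g_t(Y_i)$ is $2\hat f'(2t-X_i)/\hat g_t(Y_i)$. By (A3)–(A5), the $\sigma$-derivative of this ratio is $\lesssim1+\epsilon(Y_i)/h$ in the centre and $\lesssim h^{-1}$ in the tails. The sum over $i$ is $\lesssim n+n^{1/2}h^{-3/2}+h^{-2}\lesssim n$. Integrating over $t$ and $\sigma$ shows that these terms alter the left-hand side of (A14) by $\lesssim1$.

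With bandwidth $\sigma h$, the term $D(t)$ becomes $nh\Gamma(\tilde G)$, where $\tilde G(J)=P_n(t+\sigma hJ)/h$. By (A1),

$$\|\tilde G-G_{n,t}-(\sigma-1)f(t)\Lambda\|\lesssim hn^{-1/2}+h^{-1/2}n^{-3/4}+(nh)^{-1}.$$

By (A10), the change in $D(t)$ is $\lesssim n^{1/2}h^3+n^{1/4}h^{3/2}+h$, which is smaller than $hn^{1/4}$ by a power of $n$. This proves (A14).

Using (A12) with $r=n^{-1/2}$, we conclude that

$$\limsup_{n\to\infty}\mathrm{pr}\big(|\tilde\xi|+|\tilde\sigma-1|\le Mn^{-1/2}\big)\le\mathrm{pr}\Big\{\max_{|u|\le M}W(u)=\max_{|u|\le M'}W(u)\Big\}.$$

The right-hand side tends to zero as $M'\to\infty$. □
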